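# Source Seeking and Level Curve Tracking Without Communication or Memory on Every Connected Graph

Claude

*Autonomous unpublished manuscript*

**Abstract.** Swarms that search a scalar field usually exchange measurements. The Principal Component Analysis (PCA) strategy of Al-Abri and Zhang avoids this, but on incomplete graphs its guarantees are conditional and do not cover level curves. We give one control law that performs source seeking and level curve tracking on every fixed, undirected, connected graph with at least two agents. The agents are identical, silent and memoryless. Each uses one field reading and the exact relative positions of its neighbors. In the plane they share a sense of rotation but no compass. In space they also share the vertical.

For smooth Polyak–Łojasiewicz fields with known minimum value and exact readings, the swarm enters and stays in a prescribed neighborhood of the source set from every initial configuration, apart from explicit degenerate ones. Within an adjustable operating range, small reading errors of size $\Delta$ allow accuracy $O(\sqrt\Delta)$. In that range the travel is linear in the initial distance and spread, up to a logarithmic term for nearly degenerate starts. A planar swarm started well inside a compact band of regular level curves tracks the desired curve with accuracy $O(\Delta)$ and circulates along it forever. The constants depend on the number of agents and on the conditioning of the field, and no centralized algorithm improves these orders of accuracy. We also prove that PCA tracking of a straight level curve is stable for all spacings if and only if the graph is complete.

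## I. Introduction

Two basic tasks for a robotic swarm in an unknown field are to find the source of the field and to patrol one of its level curves. A single point reading gives no direction, so readings must be compared. Fish schools appear to make this comparison through motion alone [2]. This raises the question of how much a swarm loses when it cannot communicate and each agent sees only a few others.

For source seeking, most cooperative methods build a gradient estimate from shared readings [5], [6]. The method of [7] treats Polyak–Łojasiewicz fields on connected graphs. Its agents exchange readings, and its estimator requires the neighbors of each agent to span the space. Extremum seeking [8], [9] needs no exchange, but it uses a clock or an internal state. The silent, memoryless robots of [10] each carry several sensors. For level curve tracking, the laws in [11], [12] share readings.

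The Speeding-Up and Slowing-Down strategy [3] lets each agent set its speed by its own reading. Al-Abri and Zhang [1] obtain the direction of motion from a local PCA of the positions, and they ask for a silent law that performs both tasks. On complete graphs they prove that the swarm stays together. On incomplete graphs their source seeking results assume that the mismatch between neighboring frames stays small along the trajectory. They leave level curve tracking on incomplete graphs open, as well as measurement errors.

The mechanism closest to ours is due to Elor and Bruckstein [4]. Their two robots compare readings through their mutual distance while circling each other, and for two agents our law is a variant of that idea. It is also known that unequal forces at the two ends of an edge move a rigid formation [13], [14] or a cluster of cells [15].

The main difficulty on a general graph is that the shape is not rigid. If the swarm flattens along a level set, all readings agree and the gradient becomes invisible. Flattening and slowing of deformable swarms appear in the simulations of [16]. An agent with one neighbor cannot even detect that the swarm is flat.

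We overcome this difficulty without controlling the shape. The agents repel along their edges and attract at an angle to them. An attraction that holds the swarm together then necessarily gives it angular momentum, and a swarm with angular momentum and bounded speed cannot stay flat. The argument does not require the shape to converge or to be periodic.

The first contribution is the control law, with bounds on its size, speed and non-flatness that hold on every connected graph (Lemmas IV.1–IV.3). The second is convergence for both tasks, under the conditions on the field and on the initial positions in Theorems V.1–V.3. To our knowledge, these are the first such guarantees for identical, silent, memoryless agents with point sensors on arbitrary connected graphs. The third contribution is a set of limits. The orders of accuracy are optimal, the shared references cannot simply be dropped, and the PCA law has unstable tracking motions on every incomplete graph.

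Section II formulates the problem and Section III presents the strategy. Section IV states the information dynamics, which Section V uses to prove convergence. Section VI gives the limits and Section VII concludes. The lemmas are proved in Section VIII.

## II. Problem Formulation

### A. Preliminaries

Consider $M\ge2$ agents with positions $r_i\in\mathbb R^d$, $d\in\{2,3\}$, and dynamics $\dot r_i=u_i$. Write $r_{ij}=r_i-r_j$ and $r_c=\frac1M\sum_i r_i$. The visibility graph $\mathcal G$ has edge set $\mathcal E$, neighbor sets $\mathcal N_i$ and Laplacian $\mathcal L$.

**Assumption II.1.** The graph is fixed, undirected and connected. Agent $i$ measures $r_{ij}$ exactly for $j\in\mathcal N_i$.

**Assumption II.2.** The agents agree on the counterclockwise sense of rotation. For $d=3$ they also agree on the vertical direction.

Let $J$ be the counterclockwise quarter turn of the horizontal plane. We call the horizontal plane and, for $d=3$, the vertical line the *blocks* of $\mathbb R^d$. Let $R_0$ be the initial diameter of the swarm, and let $\underline R_0$ be the smallest diameter of its initial projections onto the blocks.

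**Assumption II.3.** $\underline R_0>0$.

In the plane, this says only that the agents do not all start at one point. In space, they must not all lie on one vertical line or all at one height.

Each agent converts its measurement of the field $z$ into a reading of a signal $w$ that vanishes on the target. Section V gives the conversions for the two tasks.

**Assumption II.4.** The signal $w:\mathbb R^d\to[-D,D]$ is $1$-Lipschitz. The reading $y_i(t)$ of agent $i$ is measurable and satisfies $|y_i(t)-w(r_i(t))|\le\delta$.

Our results hold for every absolutely continuous solution along which this bound holds. The errors may therefore be chosen by an adversary.

### B. Problem Statement

**Problem 1.** Design one function of $y_i$ and the unlabeled vectors $r_{ij}$, $j\in\mathcal N_i$, that steers the swarm to the source, or to a desired level curve and along it, on every connected graph.

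**Problem 2.** Bound the accuracy and the distance traveled, using assumptions only on the field, the errors and the initial positions.

## III. The Distributed Strategy

Choose a length scale $\rho>0$ with $\rho\ge\delta$. Define

$$\xi_i=\frac{\eta y_i}{\rho},\qquad a(\xi)=2+\tanh\xi .$$

In each block, agent $i$ applies

$$u_i=a(\xi_i)\sum_{j\in\mathcal N_i}\big(I-\kappa_{ij}B\big)r_{ij},\qquad 
\kappa_{ij}=\min\Big\{K,\ \cosh(\xi_i)\Big(\frac{\|r_{ij}\|}{\rho}\Big)^p\Big\}. \tag{1}$$

Here $u_i$ and $r_{ij}$ stand for their components in the block. We take $B=I-J$ in the horizontal plane and $B=1$ on the vertical line. The large constant $K$ and the small constant $\eta$ depend only on an upper bound for $M$, and they are fixed in the proofs. The exponent is any number

$$p\ge\max\{2,\ \eta D/\rho\}. \tag{2}$$

The law commutes with horizontal rotations, so each agent can evaluate it in its own frame.

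Each edge acts as a leash with tension $\kappa_{ij}$, and the repulsion keeps some leashes taut. The factor $\cosh\xi_i$ makes the agent with the worse reading pull harder, which moves the swarm toward $\{w=0\}$. The matrix $B$ turns the pull by $45^\circ$, as in deviated cyclic pursuit [17], which keeps the swarm turning. The factor $a(\xi_i)$ speeds agents up on one side of the level curve and slows them down on the other. This converts the turning into motion along the curve.

**Remark 1.** The law is stiff when $D/\rho$ is large, so exact relative positions are a substantive assumption. As in the analysis of [1], the agents are points and collisions are not treated.

## IV. The Information Dynamics

Throughout Sections IV, V and VIII, Assumptions II.1–II.4 hold and the agents follow (1)–(2). The positive constants $c$, $C$ and those in $O(\cdot)$ depend only on the bound for $M$, and they may change from line to line. They do not depend on $\eta,\rho,p,D$, the graph or the field. We take $\eta$ sufficiently small in terms of these constants.

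The first lemma shows that the swarm neither disperses nor collapses. Let

$$x_i=\frac{r_i-r_c}{\rho},\qquad x_{ij}=x_i-x_j,\qquad \xi_c=\frac{\eta\, w(r_c)}{\rho}.$$

**Lemma IV.1.** *Solutions exist for all time. For a suitable $C$, put*

$$t_0=C\Big(1+\log^+\frac{R_0}{\rho}+\log^+\frac{\rho}{\underline R_0}\Big).$$

*Up to time $t_0$ each agent travels at most*

$$L_0=C\Big(R_0+\rho+\rho\log^+\frac{\rho}{\underline R_0}\Big). \tag{3}$$

*For all $t\ge t_0$ we have $\|u_i\|\le C\rho$ and $\|\dot r_c\|\le C\eta\rho$. Moreover, in each block,*

$$c\le\sum_i\|x_i\|^2\le C,\qquad \cosh(\xi_c)\|x_{ij}\|^p\le K/4\quad\text{on every edge}. \tag{4}$$

*See proof in Section VIII.*

We next describe how the readings reach the center. A *window* is a time interval $[t,t+T]$ with $t\ge t_0$ and $T=\eta^{-1/2}$. A bar denotes the average over a window. Define

$$A=\sum_{\{i,j\}\in\mathcal E}x_{ij}x_{ij}^\top,\qquad 
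\Omega=\frac12\sum_i\big(\dot x_ix_i^\top-x_i\dot x_i^\top\big).$$

Also put $b(\xi)=a(\xi)\cosh\xi$ and $\beta=b'/b$.

We call a point $r$ *resolved* if $w$ is $C^1$ on the ball of radius $\rho/\eta$ about $r$ and, with $g=\nabla w(r)$,

$$\|\nabla w-g\|\le\eta\|g\|\ \text{ on this ball},\qquad \delta\le\eta\rho\|g\|. \tag{5}$$

This condition concerns the field and the sensors. It does not involve the trajectory.

**Lemma IV.2.** *Suppose that $r_c(t)$ is resolved at the start of a window. With $g=\nabla w(r_c(t))$ and $\xi=\xi_c(t)$,*

$$r_c(t+T)-r_c(t)=\frac{\sqrt\eta\,\rho}{M}\Big[-a(\xi)\tanh(\xi)\,\bar Ag+\beta(\xi)\,\bar\Omega g+O(\sqrt\eta\,\|g\|)\Big]. \tag{6}$$

*See proof in Section VIII.*

The first term in (6) decreases $|w|$, and the second is tangent to the level set. The first term would vanish if the swarm stayed flat and orthogonal to $g$. The next lemma rules this out.

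**Lemma IV.3.** *On every window, $cI\preceq\bar A\preceq CI$. If $d=2$, then $\bar\Omega=\omega J$ with $c\le\omega\le C$.*

*See proof in Section VIII.*

## V. Convergence Analysis

### A. Convergence for a General Signal

**Theorem V.1.** *Let $\varepsilon\ge\eta^{-3/4}\rho$ and $\mu\in(0,1]$, and let $\mathcal I$ be an interval containing $[-\varepsilon-\rho,\varepsilon+\rho]$. Suppose that every point with $w\in\mathcal I$ and $|w|\ge\varepsilon$ is resolved and has $\|\nabla w\|\ge\mu$. Suppose also that $\mathcal I$ contains the values of $w$ on the ball of radius $L_0$ about $r_c(0)$.*

*Then there is a finite time after which $|w|\le\varepsilon+C\rho$ at the center and at every agent. Before this time each agent travels at most*

$$C\eta^{-5/4}\mu^{-2}\big(|w(r_c(0))|+L_0\big). \tag{7}$$

*Proof.* Let $w_k=w(r_c(t_0+kT))$. By Lemma IV.1, $w_0\in\mathcal I$ and $|w_0|\le|w(r_c(0))|+L_0$. During any window the center moves by at most $C\sqrt\eta\,\rho\le\rho$.

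Suppose that $w_k\in\mathcal I$ and $|w_k|\ge\varepsilon$. The displacement (6) has norm $O(\sqrt\eta\,\rho\|g\|)$. Since $\bar\Omega$ is antisymmetric, (5) and (6) give

$$w_{k+1}-w_k=\frac{\sqrt\eta\,\rho}{M}\Big[-a(\xi)\tanh(\xi)\,g^\top\bar Ag+O(\sqrt\eta\,\|g\|^2)\Big].$$

Here $|\xi|\ge\eta^{1/4}$, so $|\tanh\xi|\ge\eta^{1/4}/2$. By Lemma IV.3 the first term dominates. The sign of $w_k$ cannot change in one window, because $\varepsilon>\rho$. Hence $w_{k+1}\in\mathcal I$ and

$$|w_{k+1}|\le|w_k|-c\,\eta^{3/4}\mu^2\rho. \tag{8}$$

It follows that $|w_k|<\varepsilon$ after at most $C\eta^{-3/4}\mu^{-2}|w_0|/\rho$ windows. Each window costs an agent at most $C\eta^{-1/2}\rho$ in travel, which proves (7).

From then on $|w_k|\le\varepsilon+\rho$ by induction. A value below $\varepsilon$ grows by at most $\rho$, and a value in $[\varepsilon,\varepsilon+\rho]$ decreases by (8). Within a window the center moves by at most $\rho$, and every agent is within $C\rho$ of it. This proves the claim. ∎

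**Remark 2.** The quantities $\varepsilon$, $\mu$ and $\mathcal I$ do not enter the law. In particular, the theorem also applies when $w$ has an unknown positive minimum, with $\varepsilon$ above that minimum.

We now fix $\eta$, and write $c_*,C_*$ for constants that may depend on it. They still depend only on the bound for $M$. Agent $i$ measures $\hat z_i$, where $|\hat z_i-z(r_i)|\le\Delta$. To obtain a bounded signal we use

$$\phi(s)=\frac{s}{1+|s|/D}.$$

This function is $1$-Lipschitz, and $\log\phi'$ is $(2/D)$-Lipschitz. It satisfies $\phi'=(1-|\phi|/D)^2$ and maps $[-D,D]$ onto $[-D/2,D/2]$. We denote by $d_0$ the distance from $r_c(0)$ to the target set.

### B. Convergence of the Swarm for Source Seeking

Let $z:\mathbb R^d\to[0,\infty)$ be $C^2$ and satisfy

$$\|\nabla^2z\|\le2,\qquad \|\nabla z\|\ge2\mu\sqrt z \tag{9}$$

for some $\mu\in(0,1]$. The first condition is a bounded Hessian in suitable units. The second is the Polyak–Łojasiewicz inequality, which does not require convexity. The agents use $w=\phi(\sqrt z)$ and $y_i=\phi\big(\sqrt{\max\{\hat z_i,0\}}\big)$.

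**Theorem V.2.** *Let (9) hold and let $\rho\le c_*\mu D$. Suppose that either*

1. *$\Delta=0$, or*
2. *$\sqrt\Delta\le c_*\mu\rho$ and $d_0+L_0\le D$.*

*Then, after a finite time, every agent stays within $C_*\rho/\mu^2$ of the source set $\{z=0\}$. In case 2, each agent travels at most $C_*\mu^{-2}(d_0+L_0)$ before that time.*

In case 1, one choice of parameters works for every connected graph and every initial configuration that satisfies Assumption II.3. In case 2, the choice $\rho=\sqrt\Delta/(c_*\mu)$ gives accuracy of order $\sqrt\Delta$.

*Proof.* Put $s=\sqrt z$. A nonnegative function with $\|\nabla^2z\|\le2$ satisfies $\|\nabla z\|^2\le4z$. Hence $s$ is $1$-Lipschitz. Where $s>0$ we have

$$\mu\le\|\nabla s\|\le1,\qquad 
\|\nabla^2s\|=\frac{\|\frac12\nabla^2z-\nabla s\nabla s^\top\|}{s}\le\frac2s .$$

Following the steepest descent curve of $s$ shows that every point lies within $s/\mu$ of the source set. Assumption II.4 holds with $\delta=\sqrt\Delta$.

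Take $\varepsilon=16\rho/(\eta^2\mu)$ and $c_*=\eta^2/64$, so that $\varepsilon\le D/4$. Suppose that $w(r)\ge\varepsilon$. On the ball of radius $\rho/\eta$ about $r$ we have $s\ge\varepsilon/2$. On this ball, $\nabla s$ differs from $\nabla s(r)$ by at most $4\rho/(\eta\varepsilon)=\eta\mu/4$. Likewise, $\log\phi'(s)$ differs from its value at $r$ by at most $2\rho/(\eta D)\le\eta/4$. The relative variation of $\nabla w$ is therefore at most $(1+\eta/4)e^{\eta/4}-1\le\eta$. This is the first condition in (5).

In case 1 the second condition in (5) is trivial. Choose $H\in[D/2,D)$ that bounds $w$ on the ball of radius $L_0$ about $r_c(0)$, and let $\mathcal I=[-H,H]$. Where $\varepsilon\le w\le H$ we have $\|\nabla w\|\ge\mu(1-H/D)^2>0$.

In case 2 we may take $H=D/2$, because $s\le d_0+L_0\le D$ on that ball. Then $\|\nabla w\|\ge\mu/4$ and $\delta\le\eta\rho\mu/4$, so (5) holds.

In both cases Theorem V.1 eventually gives $w(r_i)\le\varepsilon+C\rho\le2\varepsilon\le D/2$. Hence $s(r_i)\le4\varepsilon$, and $r_i$ is within $4\varepsilon/\mu$ of the source set. The travel bound follows from (7) and $w(r_c(0))\le d_0$. ∎

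### C. Convergence of the Swarm for Level Curve Tracking

Let $z^d$ be the desired level. The agents use $w=\phi(z-z^d)$ and $y_i=\phi(\hat z_i-z^d)$.

**Theorem V.3.** *Let $d=2$ and let $z$ be $1$-Lipschitz. Suppose that the band $\{|z-z^d|\le D\}$ is compact, that $z$ is $C^2$ near it, and that $\|\nabla z\|\ge\mu>0$ on it. There is $\rho_0>0$, depending on $M$, the field and the band, with the following property. Suppose that*

$$\rho\le\rho_0,\qquad \Delta\le c_*\mu\rho,\qquad |z(r_c(0))-z^d|+L_0\le D.$$

*Then, after traveling at most $C_*\mu^{-2}(d_0+L_0)$, all agents stay within $C_*\rho/\mu$ of one component $\Gamma$ of $\{z=z^d\}$. The center goes around $\Gamma$ forever in the direction of $J\nabla z$. Each lap costs each agent at most $C_*\,\mathrm{length}(\Gamma)/\mu$ in travel.*

*Proof.* Take $\mathcal I=[-D/2,D/2]$, $\varepsilon=\eta^{-3/4}\rho$ and $\delta=\Delta$. The gradient $\nabla w$ is continuous near the compact band and has norm at least $\mu/4$ on it. For small $\rho$, every point of the band is therefore resolved.

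Theorem V.1 gives the travel bound. It also shows that eventually $|w|\le2\varepsilon$, and hence $|z-z^d|\le4\varepsilon$, at the center and at every agent. Following steepest descent of $|z-z^d|$ shows that these points are within $4\varepsilon/\mu$ of the level set. The level set is a finite union of disjoint closed $C^2$ curves. For small $\rho$, the swarm thus stays in a tubular neighborhood of one of them, which we call $\Gamma$.

At the start of each later window, $|\xi|\le2\eta^{1/4}$. Since $\beta(0)=1/2$, Lemmas IV.2 and IV.3 give

$$r_c(t+T)-r_c(t)=\frac{\sqrt\eta\,\rho}{M}\Big[\frac\omega2Jg+O(\eta^{1/4}\|g\|)\Big],\qquad c\le\omega\le C. \tag{10}$$

Let $\vartheta(r)$ be the arclength coordinate of the point of $\Gamma$ nearest to $r$, oriented by $J\nabla z$. This circle-valued function is $C^1$ near $\Gamma$, and $\nabla\vartheta=J\nabla w/\|\nabla w\|$ on $\Gamma$. For small $\rho$, its gradient is within $\eta$ of $Jg/\|g\|$ on the ball of radius $\rho$ about $r_c(t)$.

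By (10), the continuous lift of $\vartheta(r_c)$ increases by at least $c\sqrt\eta\,\rho\mu$ over every window. Each agent travels at most $C\eta^{-1/2}\rho$ in a window, which proves the last two claims. ∎

## VI. Fundamental Limits

### A. Accuracy and Travel

**Proposition VI.1.** *Under reading errors bounded by $\Delta$, no algorithm can guarantee source accuracy better than a universal constant times $\sqrt\Delta$ over the fields (9) with $\mu=1/2$. No algorithm can guarantee level curve accuracy better than $\Delta$ over $1$-Lipschitz fields. Both statements allow unlimited communication and memory.*

*Proof.* Let $\chi$ be a smooth cutoff with values in $[0,1]$, supported in the unit ball and equal to $1$ on the ball of radius $1/2$. Put

$$z^\pm(r)=\tfrac12\big\|r\mp\lambda R\,\chi(r/R)e_1\big\|^2 .$$

For a small universal $\lambda>0$, both Hessians lie between $I/2$ and $2I$, so (9) holds with $\mu=1/2$. The sources are $\pm\lambda Re_1$, and $|z^+-z^-|\le2\lambda R^2$. If $\lambda R^2=\Delta$, the readings $(z^++z^-)/2$ are admissible for both fields. The error is then at least $\lambda R=\sqrt{\lambda\Delta}$ for one of them.

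For level curves, the readings $z$ are admissible for both fields $z\pm\Delta$. Their desired level sets are at least $2\Delta$ apart. ∎

For a single source, some agent starts at distance at least $\max\{d_0,R_0/2\}$ from it. The linear dependence on $d_0+R_0$ in Theorem V.2 is therefore also unavoidable.

### B. The Shared References

The following symmetry argument is of a standard kind for oblivious robots [18].

**Proposition VI.2.** *Consider a memoryless law that is locally Lipschitz in the reading and the relative positions, with exact readings of a Lipschitz signal. Suppose that it commutes with all reflections of the plane, or with all rotations of space. Then a collinear swarm stays on its initial line. In particular, two agents cannot approach a source off that line.*

*Proof.* The reflection in the line, or the half turn about it, fixes the inputs of every agent. It therefore fixes every velocity, so all velocities are parallel to the line. Uniqueness of solutions gives the claim. ∎

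Thus neither the planar sense of rotation nor the vertical in space can simply be dropped from a result that covers every connected graph.

### C. The PCA Law under Incomplete Graphs

In [1], agent $i$ computes the leading eigenvector $q_i$ of the position covariance of $\mathcal H_i=\mathcal N_i\cup\{i\}$. It then applies

$$u_i=k_1\big(z(r_i)-z^d\big)Jq_i+k_2q_i,\qquad k_1,k_2>0. \tag{11}$$

Consider the linear field $z(\sigma,h)=z^d-\gamma h$ with $\gamma>0$. For any *spacing* $\sigma\in\mathbb R^M$ with distinct entries, $r_i=(\sigma_i+k_2t,0)$ is an exact tracking motion with $q_i=e_1$. Near this motion, the sign of $q_i$ is chosen by continuity.

**Theorem VI.3.** *Let $\mathcal G$ be connected and fix $k_1,k_2,\gamma>0$. These tracking motions are Lyapunov stable for all spacings if and only if $\mathcal G$ is complete. If $\mathcal G$ is incomplete, then for almost every $\sigma$, one of the spacings $\pm\epsilon\sigma$ is unstable for all sufficiently small $\epsilon>0$.*

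*Proof.* Let $m_i$ be the mean of $\sigma$ over $\mathcal H_i$, and let $\lambda_i=\sum_{k\in\mathcal H_i}(\sigma_k-m_i)^2$. For small heights $h_k$,

$$q_i=e_1+(Wh)_i\,e_2+O(\|h\|^2),\qquad 
(Wh)_i=\frac1{\lambda_i}\sum_{k\in\mathcal H_i}(\sigma_k-m_i)h_k .$$

In the frame moving with velocity $k_2e_1$, the law (11) becomes

$$\dot\sigma=O(\|h\|^2),\qquad \dot h=\big(k_2W(\sigma)-k_1\gamma I\big)h+O(\|h\|^2). \tag{12}$$

If the graph is complete, all rows of $W$ are equal and sum to zero. Hence $W^2=0$, and the matrix in (12) is Hurwitz. A quadratic Lyapunov function shows that $h$ decays exponentially while $\sigma$ stays near its reference value. During this time $\sigma$ moves by only $O(\|h(0)\|^2)$, which proves stability.

Suppose that the graph is incomplete. We claim that the rational function

$$\operatorname{tr}W=\sum_j\frac{\sigma_j-m_j}{\lambda_j}$$

is not identically zero. Choose $i$ with $|\mathcal H_i|$ minimal, so that $|\mathcal H_i|<M$. Let $\mathcal T=\{j:\mathcal H_j=\mathcal H_i\}$, a nonempty subset of $\mathcal H_i$. It is a proper subset, since otherwise no edge would leave $\mathcal H_i$.

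Shrink a fixed arrangement of $\mathcal H_i$ toward the origin by a factor $\epsilon$, with the agents of $\mathcal T$ in the rightmost places. Keep the other agents at fixed, distinct, nonzero points. The terms with $j\in\mathcal T$ sum to a positive multiple of $1/\epsilon$. For $j\notin\mathcal T$, minimality shows that $\mathcal H_j$ contains an agent outside $\mathcal H_i$. Thus $\lambda_j$ is bounded below and the corresponding term stays bounded. This proves the claim.

Hence $\operatorname{tr}W(\sigma)\ne0$ for almost every $\sigma$. Since $W(\pm\epsilon\sigma)=\pm W(\sigma)/\epsilon$, one choice of sign gives the matrix in (12) a positive trace for all small $\epsilon$. It then has an eigenvalue with positive real part, and the motion is unstable. ∎

The theorem concerns the stability of a given tracking motion. It does not exclude that the swarm later settles into another formation.

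## VII. Conclusion

Identical, silent and memoryless agents can seek a source and patrol a level curve on every fixed, undirected, connected graph. Under the hypotheses of Theorems V.2 and V.3, communication, memory and a complete graph can improve the worst-case accuracy only by a factor that depends on the number of agents and the conditioning of the field. We have not optimized this factor or tested the law on robots. Its best dependence on $M$ remains open, as do directed or switching graphs and errors in the relative positions.

## VIII. Proofs of the Information Dynamics

We rescale positions and signals so that $\rho=1$. Derivatives are understood almost everywhere.

### A. Proof of Lemma IV.1

We work in one block. Let $x=(x_i)_i$ be the centered configuration in that block, and put

$$m=\max_{\mathcal E}\|x_{ij}\|,\qquad S=\sum_{\mathcal E}\|x_{ij}\|^2=\langle x,\mathcal Lx\rangle .$$

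By connectedness, the quantities $m$, $\|x\|$, $\sqrt S$, $\|\mathcal Lx\|$ and the block diameter are comparable, with constants depending only on $M$. We use $\langle v,Bv\rangle=\|v\|^2$ and $1\le a\le3$ throughout. Until $K\ge2$ is fixed, a subscript $K$ marks the constants that depend on it.

**Step 1: The swarm gathers.** By (1), $\|u_i\|\le C_Km$. Hence solutions exist for all time, and

$$\Big|\frac{d}{dt}\log\|x\|\Big|\le C_K. \tag{13}$$

An edge of length at least $\sqrt K$ has $\kappa_{ij}=K$. Therefore $u_i=a(\xi_i)(I-KB)(\mathcal Lx)_i+O_K(1)$, and

$$\tfrac12\dot S=\sum_i\langle(\mathcal Lx)_i,u_i\rangle\le-(K-1)\|\mathcal Lx\|^2+C_K\|\mathcal Lx\| .$$

It follows that $\frac{d}{dt}\sqrt S\le-c\sqrt S+C_K$, and so

$$m(t)\le CR_0e^{-ct}+C_K. \tag{14}$$

This holds in every block. After time $t_1=C\log^+R_0$, the diameter of the swarm and all speeds are at most $C_K$.

**Step 2: The tensions are bounded independently of $p$ and $K$.** For $t\ge t_1$, Assumption II.4 and $\delta\le1$ give

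$$|\xi_i-\xi_c|\le C_K\eta,\qquad |\dot\xi_c|\le C_K\eta. \tag{15}$$

Let $\ell=(\cosh\xi_c)^{-1/p}$. By (2), $e^{-1}\le\ell\le1$, and by (15), $|\dot\ell|\le C_K\eta$. Define

$$\Theta(v)=\min\{K,v^p\},\qquad \Theta_{ij}=\Theta(\|x_{ij}\|/\ell),\qquad F_i=\sum_{j\in\mathcal N_i}\Theta_{ij}x_{ij}.$$

Since $\cosh\xi_i/\cosh\xi_c=1+O_K(\eta)$, we have $\kappa_{ij}=\Theta_{ij}+O_K(\eta)$. Consequently,

$$u_i=a(\xi_c)\big[(\mathcal Lx)_i-BF_i\big]+O_K(\eta m). \tag{16}$$

Consider

$$V=\sum_{\mathcal E}\int_0^{\|x_{ij}\|/\ell}v\,\Theta(v)\,dv .$$

Its gradient with respect to $x_i$ is $\ell^{-2}F_i$, and $|\partial V/\partial\ell|\le C_K$. By (16),

$$\ell^2\dot V\le Cm\|F\|-\|F\|^2+C_K\eta, \tag{17}$$

where $C$ does not depend on $K$.

Let $\kappa=\Theta(m/\ell)$. Since $\langle x,F\rangle=\sum_{\mathcal E}\Theta_{ij}\|x_{ij}\|^2\ge\kappa m^2$, we have $\|F\|\ge c\kappa m$. Moreover, $\kappa\ge1$ implies $m\ge e^{-1}$. Hence there is $\kappa_0\ge1$, depending only on $M$, such that $\kappa\ge\kappa_0$ implies $\|F\|\ge\max\{2Cm,2\}$, with $C$ from (17). We now fix

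$$K=4M^2\kappa_0^2$$

and take $\eta$ so small that $C_K\eta\le1$. Then $\kappa\ge\kappa_0$ implies $\dot V\le-1$.

If $\kappa<\kappa_0$, no $\Theta_{ij}$ is saturated, and

$$V\le\frac{M^2\kappa_0^{1+2/p}}{p+2}\le V_0:=\frac{M^2\kappa_0^2}{p+2}.$$

Thus $\dot V\le-1$ whenever $V>V_0$. Since $V(t_1)\le C$, we have $V\le V_0$ for all $t\ge t_2=t_1+C$.

The longest edge alone contributes at least $\kappa^{1+2/p}/(p+2)$ to $V$. It follows that $\kappa\le M^2\kappa_0^2=K/4$ for $t\ge t_2$. This is the second bound in (4).

**Step 3: The swarm does not collapse.** For $t\ge t_2$, (16) gives

$$\frac12\frac{d}{dt}\|x\|^2=a(\xi_c)\sum_{\mathcal E}(1-\Theta_{ij})\|x_{ij}\|^2+O(\eta m^2).$$

If $\|x\|\le1/12$, then $m\le1/6$ and $\Theta_{ij}\le(e/6)^p<1/4$. The right side is then at least $c\|x\|^2$. So $\|x\|$ grows exponentially until it reaches $1/12$, and afterwards it cannot fall below that value.

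By (13), $\|x(t_2)\|\ge c\,\underline R_0e^{-Ct_2}$. This gives the stated $t_0$ and, with (14), the first bound in (4). Integrating $\|u_i\|\le Cm$ over $[0,t_0]$ and using (14) gives (3). Finally, the main terms in (16) sum to zero over $i$, so $\|\dot r_c\|\le C\eta$. ∎

### B. Proof of Lemma IV.2

Fix a window and freeze $\xi=\xi_c(t)$ at its start. During the window the center moves by $O(\sqrt\eta)$, so $\theta_i:=\xi_i-\xi=O(\eta)$. By (4), no tension $\kappa_{ij}$ is saturated. Define, block by block,

$$P_i=a(\xi)(\mathcal Lx)_i,\qquad Q_i=b(\xi)\sum_{j\in\mathcal N_i}\|x_{ij}\|^pBx_{ij}.$$

These vectors are $O(1)$ by (4), and $\sum_iP_i=\sum_iQ_i=0$.

The functions $\log a$ and $\log b$ have bounded first and second derivatives, and $a'/a=\beta-\tanh$. Writing $\beta=\beta(\xi)$, we obtain

$$u_i=P_i-Q_i+\theta_i\big[\beta(P_i-Q_i)-\tanh(\xi)P_i\big]+O(\theta_i^2). \tag{18}$$

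In particular, on every window,

$$\dot x_i=P_i-Q_i+O(\eta). \tag{19}$$

Now suppose that $r_c(t)$ is resolved. All agents stay within $C\le1/\eta$ of this point during the window. Hence (5) gives

$$\theta_i=\eta\langle g,x_i\rangle+O(\eta^{3/2}\|g\|).$$

We sum (18) over $i$, using (19), $\|g\|\le1$ and $\sum_iP_ix_i^\top=a(\xi)A$. The result is

$$M\dot r_c=\eta\Big[\beta\sum_i\dot x_ix_i^\top-a(\xi)\tanh(\xi)A\Big]g+O(\eta^{3/2}\|g\|). \tag{20}$$

Finally,

$$\sum_i\dot x_ix_i^\top=\Omega+\frac12\frac{d}{dt}\sum_ix_ix_i^\top .$$

The covariance $\sum_ix_ix_i^\top$ is bounded. As in the classical virial theorem, its derivative therefore has average $O(1/T)=O(\sqrt\eta)$. Integrating (20) over the window gives (6). ∎

### C. Proof of Lemma IV.3

The upper bounds follow from Lemma IV.1. We prove the lower bounds using (19), and we write $a=a(\xi)$ and $b=b(\xi)$.

**Step 1: The swarm has angular momentum.** In the horizontal block, let $S$ be as above and put

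$$Z=b\sum_{\mathcal E}\|x_{ij}\|^{p+2},\qquad \Lambda=\sum_i\langle Jx_i,\dot x_i\rangle .$$

We pair (19) first with $x_i$ and then with $Jx_i$. Since $B=I-J$, this gives

$$\frac12\frac{d}{dt}\sum_i\|x_i\|^2=aS-Z+O(\eta),\qquad \Lambda=Z+O(\eta).$$

The left side of the first identity has average $O(1/T)$. By (4),

$$\bar\Lambda=a\bar S+O(\sqrt\eta)\ge c. \tag{21}$$

For $d=2$ we have $\Omega=\frac12\Lambda J$, which proves the claim about $\bar\Omega$.

**Step 2: Angular momentum excludes a flat swarm.** Let $e$ be a horizontal unit vector. Define $h,k\in\mathbb R^M$ by $h_i=\langle e,x_i\rangle$ and $k_i=\langle Je,x_i\rangle$. Then

$$\Lambda=\langle h,\dot k\rangle-\langle k,\dot h\rangle=2\langle h,\dot k\rangle-\frac{d}{dt}\langle h,k\rangle .$$

Averaging and using (21), we find

$$\overline{\langle h,\dot k\rangle}\ge c. \tag{22}$$

Since $\|\dot k\|\le C$, it follows that $\overline{\|h\|}\ge c$. The entries of $h$ sum to zero, so

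$$e^\top\bar Ae=\overline{\langle h,\mathcal Lh\rangle}\ge c\,\overline{\|h\|^2}\ge c .$$

This completes the proof for $d=2$.

**Step 3: Tilted directions in space.** Let $v\in\mathbb R^M$ collect the vertical components of the $x_i$, and put

$$U=\frac{b}{p+2}\sum_{\mathcal E}|v_i-v_j|^{p+2}-\frac a2\sum_{\mathcal E}(v_i-v_j)^2 .$$

By (4), $|U|\le C$. By (19), $\dot v=-\nabla U+O(\eta)$, and so $\dot U=-\|\dot v\|^2+O(\eta)$. Averaging gives $\overline{\|\dot v\|^2}\le C\sqrt\eta$. An integration by parts then yields

$$\big|\overline{\langle v,\dot k\rangle}\big|\le\big|\overline{\langle\dot v,k\rangle}\big|+C/T\le C\eta^{1/4}. \tag{23}$$

Every unit vector of $\mathbb R^3$ has the form $n=(e\cos\varphi,\sin\varphi)$. Let $f_i=\langle n,x_i\rangle$, so that $f=h\cos\varphi+v\sin\varphi$. Pairing $f$ with $\dot k$ and using (22) and (23), we get

$$c\,|\cos\varphi|\le C\,\overline{\|f\|}+C\eta^{1/4}.$$

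Since $\|v\|\ge c$ and $\|h\|\le C$, we also have

$$c\,|\sin\varphi|\le\overline{\|f\|}+C|\cos\varphi| .$$

Together these inequalities give $1\le C\,\overline{\|f\|}+C\eta^{1/4}$. Hence $\overline{\|f\|}\ge c$ for small $\eta$, and $n^\top\bar An=\overline{\langle f,\mathcal Lf\rangle}\ge c$. ∎

## References

[1] S. Al-Abri and F. Zhang, "A distributed active perception strategy for source seeking and level curve tracking," arXiv:2102.01856, 2021.

[2] A. Berdahl, C. J. Torney, C. C. Ioannou, J. J. Faria and I. D. Couzin, "Emergent sensing of complex environments by mobile animal groups," *Science*, 2013.

[3] W. Wu, I. D. Couzin and F. Zhang, "Bio-inspired source seeking with no explicit gradient estimation," *IFAC Proceedings Volumes*, 2012.

[4] Y. Elor and A. M. Bruckstein, "Two-robot source seeking with point measurements," *Theoretical Computer Science*, 2012.

[5] P. Ögren, E. Fiorelli and N. E. Leonard, "Cooperative control of mobile sensor networks: Adaptive gradient climbing in a distributed environment," *IEEE Trans. Automatic Control*, 2004.

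[6] L. Briñón-Arranz, L. Schenato and A. Seuret, "Distributed source seeking via a circular formation of agents under communication constraints," *IEEE Trans. Control of Network Systems*, 2016.

[7] E. Michael, C. Manzie, T. A. Wood, D. Zelazo and I. Shames, "Gradient free cooperative seeking of a moving source," arXiv:2201.00446, 2022.

[8] J. Cochran and M. Krstić, "Nonholonomic source seeking with tuning of angular velocity," *IEEE Trans. Automatic Control*, 2009.

[9] H.-B. Dürr, M. S. Stanković, C. Ebenbauer and K. H. Johansson, "Lie bracket approximation of extremum seeking systems," *Automatica*, 2013.

[10] H. Sinhmar and H. Kress-Gazit, "Multi-source encapsulation with guaranteed convergence using minimalist robots," arXiv:2404.19138, 2024.

[11] F. Zhang and N. E. Leonard, "Cooperative filters and control for cooperative exploration," *IEEE Trans. Automatic Control*, 2010.

[12] S. Chatterjee and W. Wu, "Cooperative curve tracking in two dimensions without explicit estimation of the field gradient," arXiv:1709.02080, 2017.

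[13] S. Mou, M.-A. Belabbas, A. S. Morse, Z. Sun and B. D. O. Anderson, "Undirected rigid formations are problematic," *IEEE Trans. Automatic Control*, 2016.

[14] H. Garcia de Marina, B. Jayawardhana and M. Cao, "Distributed rotational and translational maneuvering of rigid formations and their applications," *IEEE Trans. Robotics*, 2016.

[15] B. A. Camley, J. Zimmermann, H. Levine and W.-J. Rappel, "Emergent collective chemotaxis without single-cell gradient sensing," arXiv:1506.06698, 2015.

[16] "Digitization can stall swarm transport: Commensurability locking in quantized-sensing chains," arXiv:2510.17117, 2025.

[17] M. Pavone and E. Frazzoli, "Decentralized policies for geometric pattern formation and path coverage," *J. Dynamic Systems, Measurement, and Control*, 2007.

[18] I. Suzuki and M. Yamashita, "Distributed anonymous mobile robots: Formation of geometric patterns," *SIAM J. Computing*, 1999.
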